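# OPTIMAL RATES OF RECOVERY BY PROJECTIONS ACROSS THE HIERARCHY OF INCOHERENCE

Claude

*Autonomous unpublished manuscript*

A signal in a union of subspaces $\mathcal V$ can be recovered from incoherent measurements by alternating gradient steps with projections onto $\mathcal V$. Chen and Sanghavi proved this for arbitrary $\mathcal V$, and organized incoherence into a hierarchy of restricted isometry constants, one for each Minkowski sum $\mathcal V^{(j)}$. Their algorithm uses only the second of these constants. We ask how much can be achieved with $T$ projections when the whole hierarchy is known.

We show that, whenever geometric convergence is possible, the minimax error over all algorithms is $\Theta(q_*^T)$, where $q_*$ solves an explicit equation in the isometry constants. The rate is attained by a projection method with finite memory, which uses at most two levels of the hierarchy. For a single level $j$ with condition number $\kappa$, the equation is $\kappa=1+q^2$ when $j=2$ and $\kappa=1+q+q^2$ when $j=3$, and it has a root below one exactly when $\kappa<j$. For $\kappa\ge j$ we find the limiting minimax error in closed form. It reaches the trivial value at $\kappa=2j+2\sqrt{j(j-1)}$.

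*Keywords and phrases:* union of subspaces, restricted isometry, projected gradient, oracle complexity

## 1. Introduction

Many low-dimensional structures are non-convex and yet easy to project onto. Iterative methods for sparse vectors [2] and low-rank matrices [3] exploit this. Chen and Sanghavi [1] observed that the analysis of these methods needs nothing about the structure except its projection. Their Generalized Projections algorithm works for every union of subspaces $\mathcal V$. If $\delta_{(j)}$ is the restricted isometry constant on the $j$-fold Minkowski sum $\mathcal V^{(j)}$, its error decays by a factor $(2\delta_{(2)}/(1-\delta_{(2)}))^{1/2}$ per step. Related guarantees for general sets appear in [4, 5].

The sums $\mathcal V^{(j)}$ form what [1] calls the hierarchy of the structure. Random measurements are usually well conditioned on many levels at once. The third level is known to help: a short argument [6, 7], valid for any union of subspaces, gives the factor $2\delta_{(3)}$. These two factors are the best we know for general $\mathcal V$ in terms of these constants. Is either optimal, and what are the higher levels worth? We answer both questions for all algorithms that access $\mathcal V$ through projections.

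- *An optimal algorithm:* Given isometry bounds on any number of levels, Theorem 1 gives an explicit method that makes one projection per step, converges at a rate $q_*$, and is stable under noise. It needs only $\delta_{(j)}<(j-1)/(j+1)$ for some $j$.
- *A matching lower bound:* Theorem 2 shows that no algorithm, even a randomized one with unlimited computation, improves on the error $q_*^T$ by more than a constant factor. The number of projections needed for a given accuracy is thus determined up to an additive constant. In particular, the rate in [1] is optimal under its hypothesis, while $2\delta_{(3)}$ is not.
- *Beyond the geometric regime:* When the condition number on level $j$ is at least $j$, Theorems 3 and 4 give the exact accuracy that remains attainable. It can be approached with a dimension-free number of projections, and beating it takes exponentially many.

The closest work in aim is that of Traonmilin, Aujol and Guennec [8], who optimize the projection used in projected gradient descent and raise the question of optimality in larger classes of algorithms. Liu and Barber [9] similarly optimize over thresholding operators, and Khanna and Kyrillidis [10] analyze hard thresholding with momentum. Our results differ in that *(a)* the comparison is with every algorithm, *(b)* all levels of the hierarchy enter together, and *(c)* the upper and lower bounds match for every value of the constants. Our lower bounds concern the worst case over $\mathcal V$. A known structure can be easier: for sparse vectors, $\ell_1$ minimization succeeds when $\delta_{(j)}<\sqrt{(j-1)/j}$ [11].

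Several techniques are borrowed. Designing a method from weighted sums of quadratic inequalities follows [12, 13]. Revealing a hard instance one query at a time, and rotating it at random, follow [14, 15]. Section 4 uses Maurey's sampling argument [16], the Frank–Wolfe gap for non-convex objectives [17], and the device of hiding a random spike from an oracle [18].

## 2. Problem Setup and Key Definitions

We observe $b=\mathcal A(S^*)+w$, where $\mathcal A$ is a known linear map and $\|w\|\le\sigma$. All norms are Euclidean (Frobenius, for matrices).

### 2.1. *Structures and Their Hierarchy*

The signal $S^*$ lies in a closed union of subspaces $\mathcal V$ of a finite-dimensional space. As in [1], put
$$\mathcal V^{(j)}=\{X_1+\dots+X_j:\ X_1,\dots,X_j\in\mathcal V\}.$$
These sets increase with $j$. We write $\mathcal P_{\mathcal V}(Y)$ for a point of $\mathcal V$ nearest to $Y$. Our upper bounds allow ties to be broken arbitrarily. Our lower bounds hold when they are broken lexicographically.

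### 2.2. *Isometry Profiles*

**Definition 1 (Profile).** A *profile* is a list $0<\alpha_J\le\dots\le\alpha_2<\beta_2\le\dots\le\beta_J$. The pair $(\mathcal V,\mathcal A)$ *obeys* it if
$$\alpha_j\|X\|^2\le\|\mathcal A(X)\|^2\le\beta_j\|X\|^2\qquad\text{for all }X\in\mathcal V^{(j)},\ 2\le j\le J.\tag{2.1}$$

The generalized restricted isometry property (G-RIP) corresponds to $\alpha_j=1-\delta_{(j)}$ and $\beta_j=1+\delta_{(j)}$. We use squared norms, as does the convergence proof in [1]. A hypothesis on a single level $j$ is the profile with $J=j$, all lower constants equal to $\alpha$, and all upper constants equal to $\beta$. We call this the *flat profile* of level $j$ and condition number $\kappa=\beta/\alpha$.

### 2.3. *Projection Algorithms*

**Definition 2 (Minimax Error).** A *projection algorithm* receives $\mathcal A$, $b$ and the profile. It learns about $\mathcal V$ only by evaluating $\mathcal P_{\mathcal V}$ at points of its choice. It may be adaptive and randomized, and its output $\hat S$ need not lie in $\mathcal V$. Define
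$$\mathcal E_T=\inf\ \sup\ \frac{(\mathbb E\|\hat S-S^*\|^2)^{1/2}}{\|S^*\|}.$$
The infimum is over algorithms making at most $T$ projections. The supremum is over noiseless instances, of any dimension, that obey the profile and have $S^*\ne0$.

## 3. Recovery via Projections with Memory

### 3.1. *Key Definitions and Properties*

**1) The rate equation.** For $0\le q\le1$, let $\lambda_j(q)$ be the largest eigenvalue of the matrix $(q^{|r-s|})_{1\le r,s\le j-1}$, and put
$$\nu_j(q)=\frac{1-q^2}{1+2q\cos(\pi/j)+q^2}.$$
Then $\lambda_j$ is nondecreasing from $1$ to $j-1$, and $\nu_j$ is strictly decreasing from $1$ to $0$. Set
$$\underline\gamma(q)=\max_{2\le j\le J}\alpha_j\,(1+\lambda_j(q)),\qquad \overline\gamma(q)=\min_{2\le j\le J}\beta_j\,(1+\nu_j(q)).$$
Comparing the values at $q=0$ and $q=1$ shows that the equation
$$\underline\gamma(q)=\overline\gamma(q)\tag{3.1}$$
has a root $q_*\in(0,1)$ if and only if
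$$\beta_2<\max_j\, j\alpha_j.\tag{3.2}$$
The root is then unique.

**2) Two extremal sequences.** For weights $\tau_r\ge0$ and a finite sequence $c$, define
$$K(c)=\sum_{r,s}c_rc_s\min(\tau_r,\tau_s),\qquad N(c)=\sum_r c_r^2\tau_r .$$

**Lemma 1.** *Let $0<q<1$ and $j\ge2$.*

*(a) Suppose $k\le j$, $\tau_1>\dots>\tau_k\ge0$ and $\tau_{r+1}\le q^2\tau_r$. If $c_1+\dots+c_k=0$, then*
$$\nu_j(q)N(c)\le K(c)\le\lambda_j(q)N(c).$$

*(b) Let $\tau_r=q^{2r}$, let $u$ be a positive eigenvector for $\lambda_j(q)$, and let $s_r=(-q)^{-r}\sin(\pi r/j)$. Put*
$$c_r^+=q^{-r}u_r\quad(1\le r\le j-1),\qquad c_r^-=s_r-s_{r-1}\quad(1\le r\le j).$$
*Then $K(c^+)=\lambda_j(q)N(c^+)$, $K(c^-)=\nu_j(q)N(c^-)$, and $\sum_rc_r^-=0$.*

### 3.2. *The Algorithm*

Assume (3.2) and take $q=q_*$. Let level $j$ attain the maximum in $\underline\gamma(q)$ and level $i$ the minimum in $\overline\gamma(q)$. Write $\alpha=\alpha_j$ and $\beta=\beta_i$.

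Take $c^+$ from Lemma 1(b) at level $j$, and $c^-$ at level $i$. Scale them so that $N(c^\pm)=1$, and extend them by zero. For $k\ge1$ define
$$\phi_k^\pm=\sum_r q^{2r}c_r^\pm c_{r-k}^\pm,\qquad a_k=\frac{\alpha\phi_k^+-\beta\phi_k^-}{\beta-\alpha},\qquad \eta_k=\frac{\phi_k^+-\phi_k^-}{\beta-\alpha}.\tag{3.3}$$
These coefficients vanish for $k\ge J$.

> **Algorithm 1** Projections with Memory
>
> Put $S^t=0$ for $t\le0$. For $t=1,2,\dots$ compute
> $$S^{t}\leftarrow\mathcal P_{\mathcal V}\Big(\sum_{k=1}^{J-1}\big[a_kS^{t-k}-\eta_k\mathcal A^*(\mathcal A(S^{t-k})-b)\big]\Big).$$

### 3.3. *Main Results*

**Theorem 1.** *Suppose the profile satisfies (3.2). There is a constant $C$, depending only on the profile, such that on every instance obeying it, Algorithm 1 satisfies*
$$\|S^T-S^*\|\le C\,q_*^{T}\,\|S^*\|+C\sigma\qquad\text{for all }T\ge1.$$

**Theorem 2.** *Take any profile and any $q\in(0,1)$ with $\underline\gamma(q)\le\overline\gamma(q)$. There is $c>0$, depending only on the profile and $q$, such that $\mathcal E_T\ge c\,q^T$ for all $T\ge1$.*

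**Corollary 1.** *If (3.2) holds, then $\mathcal E_T=\Theta(q_*^T)$. Otherwise $\mathcal E_T^{1/T}\to1$.*

The second assertion follows because Theorem 2 then applies to every $q<1$, while $\mathcal E_T\le1$.

**Examples.**

- *Flat profile of level 2.* Equation (3.1) reads $\kappa=1+q^2$, and (3.3) gives $a_1=1$, $\eta_1=1/\beta$. This is Generalized Projections, with the step size and rate of [1, Theorem 3].
- *Flat profile of level 3.* The equation reads $\kappa=1+q+q^2$, and
$$a_2=-\frac{q^2}{2(1+q)},\quad a_1=1-a_2,\quad \eta_1=\frac{\alpha^{-1}+(1+q)^2\beta^{-1}}{2(1+q)},\quad\eta_2=\frac{a_2}{\beta}.$$
For all $1<\kappa<3$, the root is strictly below the earlier rate $2(\kappa-1)/(\kappa+1)$.
- *Flat profiles of high level.* As $j\to\infty$, we have $\lambda_j\to(1+q)/(1-q)$ and $\nu_j\to(1-q)/(1+q)$. Hence $q_*$ decreases to $(\kappa-1)/(\kappa+1)$. The $\sqrt\kappa$ acceleration familiar from convex problems is therefore unavailable at every level.
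- *Square-root growth.* Standard bounds for random measurements have the form $\delta_{(j)}=\delta\sqrt j$. Fix $J\ge5$ and let $\delta\to0$. Since $\lambda_j,\nu_j=1\pm2q\cos(\pi/j)+O(q^2)$,
$$q_*=\delta\min_{3\le j\le J}\frac{\sqrt j}{\cos(\pi/j)}+O(\delta^2)=(5-\sqrt5)\,\delta+O(\delta^2).$$
Here the optimal algorithm uses the fifth level.

TABLE 1. *Error factor per projection for flat profiles. A dash means no geometric guarantee.*

| $\kappa$ | earlier bound, $j\ge3$ | $q_*$, $j=2$ | $q_*$, $j=3$ | $q_*$, $j=4$ | $q_*$, $j\to\infty$ |
|---|---|---|---|---|---|
| 1.5 | 0.400 | 0.707 | 0.366 | 0.280 | 0.200 |
| 2 | 0.667 | – | 0.618 | 0.481 | 0.333 |
| 3 | – | – | – | 0.777 | 0.500 |

**Remark 1.** Against deterministic algorithms, dimension $12T+8$ suffices in Theorem 2. Our argument for randomized algorithms uses a much larger dimension.

*Sketch of Proof of Theorems 1 and 2.*

1) Filter the errors $S^t-S^*$ by $c^+$ and by $c^-$. The outputs lie in $\mathcal V^{(j)}$ and $\mathcal V^{(i)}$, so (2.1) gives two families of nonnegative quantities.

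2) Sum these with weights $q^{-2t}$. By the choice (3.3), the sum regroups into terms that the projections make nonpositive. Only the contribution of the starting point remains.

3) For the lower bound, place a chain of decoys at distances of order $q,q^2,\dots$ from the signal. Each decoy shares a little more of the signal's component in $\ker\mathcal A$, and each query uncovers at most one more link.

4) Lemma 1(a) shows that one chain is extremal on all levels at once. A second chain, with ratio $q^2$, absorbs the error made in passing from points to lines. This is why only a constant factor is lost.

The details are in Appendices A.2 and A.3. □

## 4. Recovery beyond the Geometric Regime

We now fix a flat profile of level $j$ with $\kappa\ge j$, and scale $\mathcal A$ so that $\alpha=1$. Put $\kappa_j=j+\sqrt{j(j-1)}$ and
$$\psi(\kappa)=\begin{cases}\dfrac1{\kappa-j},& j\le\kappa\le\kappa_j,\\[2mm] \dfrac{2\kappa_j-\kappa}{j(\kappa-1)},&\kappa_j\le\kappa\le2\kappa_j,\\[2mm] 0,&\kappa\ge2\kappa_j,\end{cases}\qquad\quad \varepsilon_j(\kappa)=\frac1{\sqrt{1+\psi(\kappa)}},$$
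with $\psi(j)=\infty$. The function $\varepsilon_j$ rises continuously from $0$ at $\kappa=j$ to $1$ at $\kappa=2\kappa_j$.

For $\kappa<\kappa'<2\kappa_j$, define
$$p=\frac{j-1}{\min(\kappa',\kappa_j)-1},\qquad \omega=\frac{p^2(\kappa'-1)}{j-1},\qquad \mu=1-\omega+(\kappa'-1)(1-p)^2,$$
$$\theta=\frac{p-\mu}{\omega},\qquad\Lambda=\frac{\kappa'}{2\omega(\kappa'-\kappa)}.$$
The next algorithm maintains the mean $X$ and the second moment $m$ of a probability distribution on $\mathcal V$. It decreases
$$F(X,m)=m-\theta\|X\|^2+\Lambda\|\mathcal A(X)-b\|^2 .$$

> **Algorithm 2** Averaged Projections
>
> Start from $(X,m)=(0,0)$ and repeat $T$ times:
> 1. Put $Y=\theta X-\Lambda\mathcal A^*(\mathcal A(X)-b)$ and $V=\mathcal P_{\mathcal V}(Y)$.
> 2. Record $X$ and its gap $G=m-\|V\|^2+2\langle Y,V-X\rangle$.
> 3. Move to a minimizer of $F$ on the segment from $(X,m)$ to $(V,\|V\|^2)$.
>
> Output the recorded $X$ with the smallest gap.

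**Theorem 3.** *Let $j\le\kappa<\kappa'<2\kappa_j$ and $\sigma=0$. For a constant $C=C(j,\kappa,\kappa')$, the output of Algorithm 2 satisfies*
$$\|\hat S-S^*\|^2\le\big(\varepsilon_j(\kappa')^2+CT^{-1/2}\big)\|S^*\|^2 .$$

**Theorem 4.** *Let $\kappa>j$ and $0<\varepsilon<\varepsilon_j(\kappa)$. There is $c>0$ such that the following holds for all large $n$. For every algorithm making at most $e^{cn}$ projections, some noiseless instance in $\mathbb R^{2n+1}$ obeys the profile and has*
$$\mathbb P\big(\|\hat S-S^*\|\ge\varepsilon\|S^*\|\big)\ge1-e^{-cn}.$$

Letting $\kappa'\downarrow\kappa$, and using the output $0$ when $\kappa\ge2\kappa_j$, we obtain the limit of the minimax error.

**Corollary 2.** *For every $\kappa\ge j$, $\ \lim_{T\to\infty}\mathcal E_T=\varepsilon_j(\kappa)$.*

For example, under the sole hypothesis $\delta_{(2)}\le1/2$, the limiting relative error is exactly $1/\sqrt2$. On the second level, nothing improves on the output $0$ once $\kappa\ge4+2\sqrt2$.

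*Sketch of Proof of Theorems 3 and 4.* Averages of independent draws from a distribution on $\mathcal V$ lie in the hierarchy. Applying (2.1) to them bounds the error of $X$ in terms of $m$, and a small gap bounds $m$ in turn. For the converse, we surround the signal by exponentially many decoys with nearly orthogonal offsets. Its component in $\ker\mathcal A$ is then never revealed. See Appendices A.4 and A.5. □

## 5. Conclusion

For algorithms that use a structure only through its projection, the hierarchy of isometry constants determines the best convergence rate through the single equation (3.1). At most two levels matter, one for the lower isometry bound and one for the upper, and a fixed linear recursion extracts their full value. When a single level is too poorly conditioned for geometric convergence, the attainable accuracy is $\varepsilon_j(\kappa)$.

## APPENDIX A: PROOF OF THEOREMS

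### A.1. Proof of Lemma 1

*Upper bound.* Since $\sum c_r=0$, replacing $\tau_r$ by $\tau_r'=\tau_r-\tau_k$ leaves $K(c)$ unchanged. We have $\tau_k'=0$ and $\tau'_{r+1}\le q^2\tau'_r$. With $x_r=|c_r|\sqrt{\tau_r'}$,
$$K(c)\le\sum_{r,s<k}x_rx_sq^{|r-s|}\le\lambda_j(q)\sum_rx_r^2\le\lambda_j(q)N(c).$$

*Lower bound.* Put $s_r=c_1+\dots+c_r$ and $x_r=|s_r|\sqrt{\tau_r}$, with $x_0=x_k=0$. Then
$$K(c)=\sum_{r<k}(\tau_r-\tau_{r+1})s_r^2\ge(1-q^2)\sum_rx_r^2,$$
$$N(c)=\sum_{r\le k}\tau_r(s_r-s_{r-1})^2\le\sum_{r\le k}(x_r+qx_{r-1})^2\le\big(1+q^2+2q\cos(\pi/j)\big)\sum_rx_r^2 .$$
The last step uses the largest eigenvalue $2\cos(\pi/j)$ of the path on $j-1$ vertices, whose eigenvector is $(\sin(\pi r/j))_r$. This proves (a).

For $c^-$, every inequality in the lower bound is an equality. For $c^+$, we have $K(c^+)=\sum u_ru_sq^{|r-s|}$ and $N(c^+)=\|u\|^2$. This proves (b). □

### A.2. Proof of Theorem 1

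Write $\rho=q_*^2$, $\lambda=\lambda_j(q_*)$ and $\nu=\nu_i(q_*)$. Lemma 1(b) and the normalization of $c^\pm$ give
$$1+2\sum_k\phi_k^+=\lambda,\qquad1+2\sum_k\phi_k^-=\nu .$$
Since $\alpha(1+\lambda)=\beta(1+\nu)$ by (3.1), it follows that
$$\sum_ka_k=1,\qquad\sum_k\eta_k=\frac{\lambda-\nu}{2(\beta-\alpha)}.\tag{A.1}$$
Consider the quadratic forms
$$L(X)=\|\mathcal A(X)\|^2-\alpha\|X\|^2,\qquad U(X)=\beta\|X\|^2-\|\mathcal A(X)\|^2 .$$
They are nonnegative on $\mathcal V^{(j)}$ and $\mathcal V^{(i)}$ respectively, and $L+U=(\beta-\alpha)\|\cdot\|^2$.

Fix $T$. Put $H^t=S^t-S^*$ for $t\le T$ and $H^t=0$ for $t>T$. In both cases $H^t+S^*\in\mathcal V$. Let $Z_t^\pm=\sum_rc_r^\pm H^{t+r}$. Then $Z_t^+\in\mathcal V^{(j)}$, because it combines $S^*$ with $j-1$ points of $\mathcal V$. Also $Z_t^-\in\mathcal V^{(i)}$, because $\sum_rc_r^-=0$.

Expand the forms and group each product by its later time index. This gives the absolutely convergent identity
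$$\sum_{t\in\mathbb Z}\rho^{-t}\big[L(Z_t^+)+U(Z_t^-)\big]=\sum_{s\le T}\rho^{-s}\ell_s,\tag{A.2}$$
where
$$\ell_s=(\beta-\alpha)\Big(\|H^s\|^2-2\Big\langle H^s,\sum_k(a_k-\eta_k\mathcal A^*\mathcal A)H^{s-k}\Big\rangle\Big).$$

For $s\le0$, all errors appearing in $\ell_s$ equal $-S^*$. Hence
$$\ell_s=\lambda L(S^*)+\nu U(S^*)\le\lambda(\beta-\alpha)\|S^*\|^2 .$$

For $1\le s\le T$, let $Y^s$ be the point projected at step $s$. By (A.1),
$$Y^s-S^*=\sum_k(a_k-\eta_k\mathcal A^*\mathcal A)H^{s-k}+\frac{\lambda-\nu}{2(\beta-\alpha)}\mathcal A^*(w).$$
The inequality $\|S^s-Y^s\|\le\|S^*-Y^s\|$ says that $\|H^s\|^2\le2\langle H^s,Y^s-S^*\rangle$. Therefore
$$\ell_s\le(\lambda-\nu)\langle\mathcal A(H^s),w\rangle\le\lambda\sqrt\beta\,\sigma\|H^s\| .$$

Every term on the left of (A.2) is nonnegative. Keep only $t=T-1$, where $Z^\pm_{T-1}=c_1^\pm H^T$. With $\chi=\rho(\beta-\alpha)\min_\pm(c_1^\pm)^2>0$, we obtain
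$$\chi\|H^T\|^2\le W_T^2:=\frac{\lambda(\beta-\alpha)}{1-\rho}\rho^T\|S^*\|^2+\lambda\sqrt\beta\,\sigma\sum_{s=1}^T\rho^{T-s}\|H^s\| .$$
This holds for every $T\ge1$. With $C_1=\lambda\sqrt{\beta/\chi}$ it gives $W_T^2\le\rho W_{T-1}^2+C_1\sigma W_T$, and so $W_T\le q_*W_{T-1}+C_1\sigma$. Thus
$$W_T\le q_*^TW_0+\frac{C_1\sigma}{1-q_*},$$
which proves the theorem. □

### A.3. Proof of Theorem 2

We use the following fact here and in Appendix A.5.

**Lemma 2.** *Suppose a finite union of lines contains distinct lines $\mathbb Rv$ and $\mathbb Rv'$, with $\|v\|<\|v'\|$ and $|\langle Y,v\rangle|\ge|\langle Y,v'\rangle|$. Then omitting $\mathbb Rv'$ from the union does not change the set of points nearest to $Y$.*

*Proof.* If $\langle Y,v'\rangle\ne0$, the line $\mathbb Rv$ is strictly closer to $Y$. Otherwise the point of $\mathbb Rv'$ nearest to $Y$ is $0$, which also lies on $\mathbb Rv$. □

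**Step 1: the instance in coordinates.** By monotonicity, $\underline\gamma(q^2)<\overline\gamma(q^2)$. Choose
$$\alpha_2<\gamma_0<\beta_2,\qquad\underline\gamma(q)\le\gamma_1\le\overline\gamma(q),\qquad\underline\gamma(q^2)<\gamma_2<\overline\gamma(q^2),$$
and fix $\Gamma>\max(\gamma_0,\gamma_1,\gamma_2,\beta_J)$. Take an orthonormal basis of a space $\mathbb R^d$ in which each vector $e$ has a *depth* and a *gain* $\gamma(e)$:

| vectors | depth | gain |
|---|---|---|
| $f$ | $0$ | $\gamma_0$ |
| $g_t,\ g_t'$ | $t\in\{1,\dots,T+1\}$ | $0$ |
| $e_t$ | $t\in\{1,\dots,T\}$ | $\gamma_1$ |
| $e_t'$ | $t\in\{1,\dots,T\}$ | $\gamma_2$ |
| $\xi_{t,1},\dots,\xi_{t,M_t}$ | $t\in\{1,\dots,T\}$ | $\gamma_0$ |

The numbers $M_t$ are chosen in Step 4. Put $Q(z)=\sum_e\gamma(e)\langle z,e\rangle^2$.

Let $\tau_t=q^{2t}$ for $0\le t\le T$, and $\tau_{T+1}=0$. For constants $\epsilon\in(0,1)$ and $R>0$, and for $1\le t\le T+1$, define
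$$P_t=\sum_{s=1}^t\sqrt{\tau_{s-1}-\tau_s}\,g_s+\sqrt{\tau_t}\,e_t,\qquad P_t'=\sum_{s=1}^t\sqrt{\tau_{s-1}^2-\tau_s^2}\,g_s'+(1-\epsilon)\tau_te_t',$$
and $p_t=Rf+P_t+P_t'$. The terms in $e_t,e_t'$ are absent when $t=T+1$.

The *atoms* of depth $t\le T$ are $v_{t,m}=p_t+\epsilon\tau_t\xi_{t,m}$. The only atom of depth $T+1$ is $p_{T+1}$. An atom of depth $t$ has squared norm
$$R^2+2-2\epsilon(1-\epsilon)\tau_t^2,\tag{A.3}$$
which is strictly increasing in $t$.

**Step 2: the profile.** Let $B$ be either $Q-\alpha_j\|\cdot\|^2$ or $\beta_j\|\cdot\|^2-Q$, with $2\le j\le J$. We choose $\epsilon$ and $R$, independently of $T$ and the $M_t$, so that $B\ge0$ on all combinations of at most $j$ atoms.

The form $B$ is diagonal, with entries at most $\Gamma$ in absolute value. Its entries at $f$ and at the $\xi_{t,m}$ are at least $\mu_0=\min(\gamma_0-\alpha_2,\beta_2-\gamma_0)>0$. We may therefore discard the $\xi$ components and consider $z=\sum_tc_tp_t$, with at most $j$ nonzero coefficients.

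First suppose $\sum c_t=0$. With $K,N$ formed from the weights $\tau_t$,
$$\Big\|\sum c_tP_t\Big\|^2=K(c)+N(c),\qquad Q\Big(\sum c_tP_t\Big)=\gamma_1N(c).$$
Lemma 1(a), applied on the support of $c$, gives $B(\sum c_tP_t)\ge0$.

For $\sum c_tP_t'$, the corresponding quantities are $K'+(1-\epsilon)^2N'$ and $\gamma_2(1-\epsilon)^2N'$, where $K',N'$ use the weights $\tau_t^2$. Apply Lemma 1(a) with $q^2$ in place of $q$. The inequalities defining $\gamma_2$ are strict, so there are $\epsilon,\mu_1>0$, depending only on the profile and $q$, with $B(\sum c_tP_t')\ge\mu_1N'$. Thus
$$B\Big(\sum c_tp_t\Big)\ge\mu_1\sum c_t^2\tau_t^2\qquad\text{whenever }\sum c_t=0.\tag{A.4}$$

In general, let $\Sigma=\sum c_t$ and let $k$ be the largest index in the support of $c$. Write $z=\tilde z+\Sigma p_k$, where $\tilde z=\sum_{t<k}c_t(p_t-p_k)$. Put $h^2=\sum_{t<k}c_t^2\tau_t^2$. Then $B(\tilde z)\ge\mu_1h^2$ by (A.4).

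For $t<k$, the vectors $p_t-p_k$ and $p_k$ have opposite coordinates wherever both are nonzero. The squares of these coordinates sum to at most $\tau_t+\tau_t^2$. So the associated bilinear form satisfies $|B(p_t-p_k,p_k)|\le2\Gamma\tau_t$. Also $B(p_k)\ge\mu_0R^2-2\Gamma$. By Cauchy–Schwarz,
$$B(z)\ge\mu_1h^2-4\Gamma\sqrt J\,h|\Sigma|+(\mu_0R^2-2\Gamma)\Sigma^2 .$$
This is nonnegative once $\mu_1(\mu_0R^2-2\Gamma)\ge4\Gamma^2J$. Fix such an $R$.

**Step 3: a random embedding.** Let $O,O'$ be independent Haar orthogonal matrices of size $d$. Define a linear isometry $\iota:\mathbb R^d\to\mathbb R^{2d}$ and the measurement map by
$$\iota e=\Big(\sqrt{1-\gamma(e)/\Gamma}\;Oe,\ \sqrt{\gamma(e)/\Gamma}\;O'e\Big),\qquad\mathcal A(y,y')=\sqrt\Gamma\,y' .$$
Then $\|\mathcal A(\iota z)\|^2=Q(z)$. Let $\mathcal V_t$ be the union of the lines through the images of the atoms of depth at most $t$. Take $\mathcal V=\mathcal V_{T+1}$ and $S^*=\iota p_{T+1}$. By Step 2 this instance obeys the profile. The map $\mathcal A$ is not random, and $b=R\sqrt{\gamma_0}\,O'f$.

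Let $\mathcal F_t$ be generated by the algorithm's random choices and by the vectors $Oe,O'e$ with $e$ of depth at most $t$. Consider a *simulated run*, in which the $t$-th query $Y^t$ is answered by $\mathcal P_{\mathcal V_t}(Y^t)$. In this run $Y^t$ is $\mathcal F_{t-1}$-measurable and the output is $\mathcal F_T$-measurable.

**Step 4: the simulated run is usually the true run.** We choose $M_T,M_{T-1},\dots,M_1$ in this order. Condition on $\mathcal F_{t-1}$ and write $Y^t=(y,y')$. As $e$ ranges over the basis vectors of depth at least $t$, the vectors $(\langle y,Oe\rangle)_e$ and $(\langle y',O'e\rangle)_e$ are independent and uniform on spheres. They can be represented as $(rG_e)_e$ and $(r'G_e')_e$, with independent standard Gaussians $G_e,G_e'$ and random normalizing factors $r,r'\ge0$.

There is a number $h_t$, independent of $M_1,\dots,M_t$, with the following property. With probability at least $1-1/(8T)$, we have $|G_e|,|G_e'|\le h_t$ for all such $e$ other than the $\xi_{t,m}$.

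All atoms of depth at least $t$ have the same coordinates at depths below $t$. Let $\ell$ be the contribution of these coordinates to the inner product with $Y^t$. Each such atom has at most $2T+3$ other nonzero coordinates, all of size at most $1$. So on the above event, with $\Delta=(2T+3)h_t(r+r')$,
$$|\langle Y^t,\iota v\rangle-\ell|\le\Delta\quad\text{for atoms }v\text{ of depth}>t,$$
$$|\langle Y^t,\iota v_{t,m}\rangle-\ell-\epsilon\tau_t\langle Y^t,\iota\xi_{t,m}\rangle|\le\Delta\quad\text{for all }m .$$

Since $0<\gamma_0<\Gamma$, there is $h_t'$, again independent of $M_1,\dots,M_t$, such that $G_{\xi_{t,m}},G'_{\xi_{t,m}}\ge h_t'$ implies $\epsilon\tau_t\langle Y^t,\iota\xi_{t,m}\rangle\ge2\Delta$. Take $M_t$ so large that, with probability at least $1-1/(8T)$, both Gaussians exceed $h_t'$ for some $m$ and both lie below $-h_t'$ for another. When both events occur,
$$\max_m|\langle Y^t,\iota v_{t,m}\rangle|\ge|\ell|+\Delta\ge|\langle Y^t,\iota v\rangle|$$
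for every atom $v$ of depth greater than $t$. By (A.3) and Lemma 2, $\mathcal P_{\mathcal V}(Y^t)=\mathcal P_{\mathcal V_t}(Y^t)$. A union bound over $t$ shows that the two runs agree with probability at least $3/4$.

**Step 5: the error.** Given $\mathcal F_T$, the unit vector $\iota g_{T+1}$ has a symmetric distribution. With probability at least $1/2$, its inner product with the simulated output is nonpositive. Its inner product with $S^*$ is $\sqrt{\tau_T}=q^T$. So the true run has error at least $q^T$ with probability at least $1/4$. Since $\|S^*\|^2=R^2+2$, averaging over $O,O'$ gives
$$\mathcal E_T\ge\frac{q^T}{2\sqrt{R^2+2}} .\qquad\square$$

*Proof of Remark 1.* Take all $M_t=1$, so that $d=5T+3$, and let $O,O'$ be isometries into $\mathbb R^{d+T+1}$. Choose the images of the depth-$t$ vectors after the $t$-th query, orthogonal to the corresponding halves of all queries so far. Treat the output as query $T+1$. Then all atoms of depth at least $t$ have the same inner product with $Y^t$, so Lemma 2 applies. The output is orthogonal to $\iota g_{T+1}$, so its error is at least $q^T$. □

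### A.4. Proof of Theorem 3

Write $k=j-1$. Substituting the two possible values of $p$ gives
$$\frac{1-\omega}{(\kappa'-1)(1-p)^2}=\psi(\kappa')>0,\qquad\text{so}\qquad\mu>0,\quad1-\frac{1-\omega}{\mu}=\varepsilon_j(\kappa')^2.\tag{A.5}$$
Moreover $\sqrt k/(\sqrt k+\sqrt j)\le p<1$. This implies $(1-p)^2/j\le p^2/k$ and $\theta<1$.

**Step 1: sampling from the hierarchy.** At each iteration, $X=\mathbb EV_1$ and $m=\mathbb E\|V_1\|^2$ for some finitely supported random element $V_1$ of $\mathcal V$. Put $v=m-\|X\|^2$ and $v_{\mathcal A}=\mathbb E\|\mathcal A(V_1-X)\|^2$. Let $V_1,V_2,\dots$ be independent copies, and let $\bar V_r$ be the average of the first $r$.

Apply (2.1) to $V_1-V_2$, to $\bar V_j$, and to $p\bar V_k-S^*$, all of which lie in $\mathcal V^{(j)}$. Taking expectations gives
$$v_{\mathcal A}\le\kappa v,\qquad\|\mathcal A(X)\|^2\le\kappa\|X\|^2+\frac{\kappa v-v_{\mathcal A}}j,$$
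$$\|pX-S^*\|^2+\frac{p^2v}{k}\le\|p\mathcal A(X)-b\|^2+\frac{p^2v_{\mathcal A}}k .\tag{A.6}$$
The first two inequalities and $(1-p)^2/j\le p^2/k$ yield
$$(1-p)^2\|\mathcal A(X)\|^2+\frac{p^2v_{\mathcal A}}k\le\kappa\Big((1-p)^2\|X\|^2+\frac{p^2v}k\Big).$$
By Young's inequality,
$$\|p\mathcal A(X)-b\|^2\le\frac{\kappa'}{\kappa}(1-p)^2\|\mathcal A(X)\|^2+\frac{\kappa'}{\kappa'-\kappa}\|\mathcal A(X)-b\|^2 .$$
Inserting these two bounds in (A.6) gives
$$\|pX-S^*\|^2\le\kappa'(1-p)^2\|X\|^2+\omega v+2\omega\Lambda\|\mathcal A(X)-b\|^2,$$
or equivalently
$$\|S^*\|^2-2p\langle X,S^*\rangle+(2p-\mu)\|X\|^2\le\omega\big(m+2\Lambda\|\mathcal A(X)-b\|^2\big).\tag{A.7}$$

**Step 2: a small gap suffices.** The point $V$ minimizes $\|\cdot\|^2-2\langle Y,\cdot\rangle$ over $\mathcal V$. Comparing it with $V_1$ shows that $G\ge0$. Comparing it with $S^*$ shows that
$$m+2\Lambda\|\mathcal A(X)-b\|^2\le G+\|S^*\|^2+2\theta\big(\|X\|^2-\langle X,S^*\rangle\big).$$
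Substitute this in (A.7) and use $\omega\theta=p-\mu$. The result is
$$(1-\omega)\|S^*\|^2-2\mu\langle X,S^*\rangle+\mu\|X\|^2\le\omega G .$$
By (A.5), this says
$$\|X-S^*\|^2\le\varepsilon_j(\kappa')^2\|S^*\|^2+\omega G/\mu.\tag{A.8}$$

**Step 3: some gap is small.** Below, constants depend only on $j,\kappa,\kappa'$. Since $F$ never increases and $\|X\|^2\le m$,
$$(1-\max(\theta,0))\,m+\Lambda\|\mathcal A(X)-b\|^2\le F\le\Lambda\|b\|^2\le\Lambda\kappa\|S^*\|^2 .$$
Hence $m$, $\|X\|^2$ and $\|\mathcal A(X)\|^2$ are $O(\|S^*\|^2)$. In particular we may assume $S^*\neq0$. As $\mathcal V$ is a union of subspaces, $\|V\|^2=\langle Y,V\rangle$, and so
$$\|V\|\le|\theta|\|X\|+\Lambda\sqrt\kappa\,\|\mathcal A(X)-b\|=O(\|S^*\|).$$

Moving a fraction $h$ along the segment changes $F$ by
$$-hG+h^2\big(\Lambda\|\mathcal A(V-X)\|^2-\theta\|V-X\|^2\big).$$
By the bounds above, both $G$ and the coefficient of $h^2$ are at most $C_1\|S^*\|^2$. Taking $h=G/(2C_1\|S^*\|^2)$ shows that each iteration lowers $F$ by at least $G^2/(4C_1\|S^*\|^2)$. Since $F\ge0$, the smallest of the $T$ gaps is $O(T^{-1/2}\|S^*\|^2)$. Now apply (A.8). □

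### A.5. Proof of Theorem 4

Write $k=j-1$ and $D=\kappa-1$. Choose $R>0$ with $\psi(\kappa)<R^2<\varepsilon^{-2}-1$.

**Step 1: an ideal configuration.** At $x=\min(\kappa,\kappa_j)-1$, direct substitution gives
$$\frac{x}{x-k}-\frac{D-x}{j}\le D\psi(\kappa)<DR^2 .$$
By continuity, there are $x\in(k,D)$ and $g$ with
$$\frac x{x-k}<g<DR^2+\frac{D-x}j.\tag{A.9}$$
On $\mathbb R\oplus\mathbb R^n\oplus\mathbb R^n$ put
$$\mathcal A(t,y',y'')=\big(\sqrt{1+g/R^2}\;t,\ \sqrt{1+x}\;y'\big),\qquad S^*=(R,0,u),$$
where $u$ is a unit vector. Take ideal decoys $(R,e_m,0)$ with orthonormal $e_m$.

Let $Z$ be a combination of $S^*$ and the decoys, with coefficient vector $c=(c_0,c_1,\dots)\ne0$ having at most $j$ nonzero entries. Here $c_0$ multiplies $S^*$. With $\Sigma=\sum_{m\ge0}c_m$,
$$\|\mathcal A(Z)\|^2-\|Z\|^2=g\Sigma^2+x\sum_{m\ge1}c_m^2-c_0^2 .$$
This is positive if $c_0=0$. If $c_0\ne0$, at most $k$ decoys occur, and Cauchy–Schwarz gives
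$$c_0^2=\Big(\Sigma-\sum_{m\ge1}c_m\Big)^2\le\Big(\frac1g+\frac kx\Big)\Big(g\Sigma^2+x\sum_{m\ge1}c_m^2\Big).$$
Since $1/g+k/x<1$ by (A.9), the difference is again positive. On the other side,
$$\kappa\|Z\|^2-\|\mathcal A(Z)\|^2\ge(DR^2-g)\Sigma^2+(D-x)\|c\|^2>0,$$
by (A.9) and $\Sigma^2\le j\|c\|^2$. Both isometry inequalities are thus strict.

**Step 2: exponentially many decoys.** Fix a small $\eta\in(0,1/2)$. We claim that there is $r\in(0,1)$ such that, for all large $n$, some finite family $\zeta_m=(\zeta_m',\zeta_m'')\in\mathbb R^{2n}$ has these properties:

(i) the Gram matrices of $(\zeta_m')$ and of $(\zeta_m'')$ are entrywise within $\eta$ of the identity;

(ii) $\max_m\langle y,\zeta_m\rangle\ge r\|y\|$ for every $y\in\mathbb R^{2n}$.

To see this, draw $\lceil e^{an}\rceil$ independent vectors from $\mathcal N(0,I_{2n}/n)$. For small $a=a(\eta)\in(0,1)$, Bernstein's inequality and a union bound give (i) with probability tending to one. Put $r^2=a/10$. For a fixed unit $y$ and large $n$,
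$$\mathbb P(\langle y,\zeta_m\rangle\ge3r)\ge e^{-5r^2n}=e^{-an/2}.$$
So the probability that no $m$ achieves this is at most $\exp(-e^{an/2})$. Take a union bound over an $r$-net of the sphere with at most $(3/r)^{2n}$ points. Since (i) implies $\|\zeta_m\|\le2$, property (ii) follows.

Fix such a family and put $v_m=(R,(1-\eta)\zeta_m',\eta\zeta_m'')$. Let $\mathcal V$ be the union of $\mathbb RS^*$ and the lines $\mathbb Rv_m$. For any $j$ of these vectors, their Gram matrix and that of their images under $\mathcal A$ are within $O(\eta)$ of the ideal ones, uniformly in $u$ and $n$. There are only finitely many ideal Gram matrices, and the inequalities of Step 1 are strict. So for small $\eta$, the instance obeys the profile for every $u$. We also take $\eta$ small enough that $(1-\eta^2)/(1+R^2)\ge\varepsilon^2$.

**Step 3: the signal stays hidden.** We have $\|v_m\|^2\le R^2+1-\eta+2\eta^3<\|S^*\|^2$. For a query $Y=(t,y',y'')$, apply (ii) to $\pm((1-\eta)y',\eta y'')$. This gives
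$$\max_m|\langle Y,v_m\rangle|\ge R|t|+r\eta\|y''\|,\qquad\text{while}\qquad|\langle Y,S^*\rangle|\le R|t|+|\langle y'',u\rangle| .$$
By Lemma 2, the line $\mathbb RS^*$ does not affect the answer as long as
$$|\langle y'',u\rangle|\le r\eta\|y''\|.\tag{A.10}$$

Choose $u$ uniformly on the sphere, and simulate the algorithm using only the decoy lines. Since $b$ does not depend on $u$, the simulated queries and output are independent of $u$. By the spherical cap bound, each of them violates (A.10) with probability at most $2e^{-nr^2\eta^2/2}$.

If none violates it, the simulated run is the true run. Moreover, (A.10) for the output gives
$$\|\hat S-S^*\|^2\ge1-r^2\eta^2\ge\varepsilon^2\|S^*\|^2 .$$
A union bound proves the theorem with $c=r^2\eta^2/5$ for random $u$, and hence for some fixed $u$. □
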